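# Uniqueness of optimal controls for the bilinear heat equation: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation in which a scalar control multiplies a coefficient $m(x)$. The cost consists of a terminal tracking term, a running term with zero target, a quadratic control cost and an $L^1$ term. For arbitrary fixed weights and no control bounds, we determine when the optimal control is unique without a smallness assumption. On a given horizon, and apart from trivial data, it is unique for every $m$ if and only if the initial state has one sign and the terminal target is zero or has the opposite sign. For a purely terminal cost with zero target and a given Lipschitz $m$, it is unique for every initial state and every horizon if and only if $m$ is constant, that is, commutes with the Laplacian. Sufficiency rests on a convexity property known in finite dimensions. The main work is to prove necessity.

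## 1. Introduction

The state of a bilinear system depends nonlinearly on the control, so a quadratic tracking cost need not be convex. Whether the optimal control is unique is therefore a basic question, and it is usually answered by a contraction argument in which something must be small.

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, and let $m\in L^\infty(\Omega)$. We study

$$
\partial_ty=\Delta y+u(t)\,m(x)\,y\ \text{ in }(0,T)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0, \tag{1.1}
$$

with the cost $J=F+G$, where

$$
F(u)=\frac{\gamma_1}2\|y_u(T)-y_T\|^2+\frac{\gamma_2}2\int_0^T\|y_u(t)\|^2dt,\qquad G(u)=\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}.
$$

Problem (P) is to minimize $J$ over the controls $u\in L^2(0,T)$ with $a\le u\le b$. We call $m$ the actuator.

Classical results for bilinear problems give uniqueness for short horizons (Bradley and Lenhart, 1994) or small initial states (Addou and Benbrik, 2002). El Mezegueldy and Dardour (2026) obtained it on every horizon for exponentially stable systems with zero targets and $\beta>0$, provided $\alpha$ exceeds a threshold that grows with $\|y_0\|$. Small data are also required in the uniqueness result of Trélat, Zeng and Zhang (2026) for the Burgers equation. Yet in the heat equation experiment of El Mezegueldy and Dardour, the computed control appears to be unique at $\alpha=10^{-3}$, while their threshold is above $10^{10}$. This raises two questions. For which data is smallness unnecessary, whatever the actuator? For which actuators is it unnecessary, whatever the initial state?

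Two lines of work bear on these questions. For finite-dimensional positive systems in which the control acts on the diagonal, the state is a convex function of the control (Colaneri et al., 2014; Rantzer and Bernhardsson, 2014), an idea related to a theorem of Kingman (1961). In the opposite direction, Pighin (2023) found targets with several minimizers for semilinear elliptic problems. Christof and Hafemeyer (2022) showed that a non-affine control-to-state map leads to non-uniqueness for some desired state and desired control. These negative results choose the target freely, so they do not decide the case of a prescribed target such as zero.

Our first main result answers the first question. Consider the sign condition

$$
y_0\ge0\ge y_T\qquad\text{or}\qquad y_0\le0\le y_T. \tag{S}
$$

Under (S), the convexity just mentioned carries over to (1.1) and gives uniqueness for all horizons, weights and bounds. This settles the experiment above. We prove the converse (Theorem 4.1). Fix any horizon and any weights, and impose no control bounds. If $y_0\ne0$, $J(0)>0$ and (S) fails, then some smooth actuator has two optimal controls. The proof adds to an actuator an oscillating part that controls near the optimal one hardly feel, but that amplifies the state under a short pulse.

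Our second main result answers the second question for a terminal cost with zero target and no bounds (Theorem 5.4). For every nonconstant Lipschitz actuator and all weights, uniqueness fails on every long horizon for some initial state. This state can be a multiple of a function arbitrarily close to the positive ground state. So the dependence of the uniqueness threshold on $y_0$ can be removed only in the commuting case, which is the case in which El Mezegueldy and Dardour showed that sparsity in time is impossible. We also prove a version for abstract self-adjoint systems with control bounds, and show by an example that running costs behave differently. To our knowledge, neither converse was known.

Section 2 collects the tools, and Section 3 proves that (S) is sufficient. Section 4 proves that it is necessary. Section 5 treats the commutator, and Section 6 concludes.

## 2. Setting and preliminaries

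We use a path representation of the state and a lemma that turns a barrier between two families of controls into non-uniqueness.

Let $H=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The Dirichlet heat semigroup $S(t)$ is compact and has a positive kernel for $t>0$. Unless stated otherwise, $y_0,y_T\in H$, $\gamma_1,\gamma_2\ge0$, $\gamma_1+\gamma_2>0$, $\alpha>0$ and $\beta\ge0$. We set $y_T=0$ if $\gamma_1=0$. The bounds satisfy $-\infty\le a\le0\le b\le\infty$ and $a<b$, and *without bounds* means $a=-\infty$, $b=\infty$. An actuator is *smooth* if it is the restriction of a function in $C^\infty(\mathbb R^d)$.

Two standard facts hold for any system $y'=Ay+uBy$ in which $A$ generates a $C_0$-semigroup and $B$ is bounded; see El Mezegueldy and Dardour (2026, Sections 2–4). First, weak convergence of controls in $L^2$ implies convergence of states in $C([0,T];H)$ (Ball, Marsden and Slemrod, 1982, Theorem 3.6). Hence (P) has a solution, also for $\alpha=0$ if the bounds are finite. Second, a solution $\bar u$ satisfies the optimality system. For (1.1) without bounds it reads

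$$
-\partial_t\bar p=\Delta\bar p+\bar um\bar p+\gamma_2\bar y,\qquad \bar p(T)=\gamma_1(\bar y(T)-y_T),
$$

$$
\alpha\bar u=-\operatorname{sign}(\sigma)\,(|\sigma|-\beta)_+,\qquad \sigma=\langle m\bar y,\bar p\rangle. \tag{2.1}
$$

In particular $\bar u$ is bounded. An example of non-uniqueness without bounds therefore remains one under all sufficiently wide bounds.

Let $\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\phi_j$ and ground state $\phi=\phi_1>0$. Put $\omega_j=\lambda_j-\lambda_1$ and $\hat m_j=\langle m\phi,\phi_j\rangle$. Then $m$ is nonconstant exactly when $\hat m_j\ne0$ for some $j\ge2$.

Let $(X_t)$ be the stationary Markov process with law $\phi^2dx$ and transition operators $f\mapsto e^{\lambda_1t}\phi^{-1}S(t)(\phi f)$. Its paths are continuous and stay in $\Omega$. With $I_t(u)=\int_0^tu(r)m(X_r)\,dr$, the Feynman–Kac formula (Chung and Zhao, 1995) gives

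$$
\langle y_u(t),f\rangle=e^{-\lambda_1t}\,\mathbb E\Big[\frac{y_0}{\phi}(X_0)\,e^{I_t(u)}\,\frac f\phi(X_t)\Big]. \tag{2.2}
$$

The functions $\phi_j/\phi$ are orthonormal for the law of $X_t$, and

$$
\mathbb E[m(X_{t+r})\mid X_t]=\sum_j\hat m_je^{-\omega_jr}\frac{\phi_j}{\phi}(X_t). \tag{2.3}
$$

All our examples come from deforming the problem until two separated minima have equal cost, a device also used by Pighin (2023).

**Lemma 2.1.** *Every minimizing sequence for (P) has a subsequence that converges strongly in $L^2$ to a solution.*

*Moreover, let the initial state and the control operator depend continuously, in norm, on $s\in[0,s_*]$, and let $\Lambda\colon L^2(0,T)\to\mathbb R$ be continuous. Suppose that there is a solution with $\Lambda<\delta$ for $s=0$, a solution with $\Lambda>\delta$ for $s=s_*$, and no solution with $\Lambda=\delta$ for any $s$. Then for some $s$ there are two solutions.*

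*Proof.* A minimizing sequence is bounded, so a subsequence converges weakly to a solution. Along it $F$ converges, hence so does $G$. Both terms of $G$ are weakly lower semicontinuous, so the $L^2$ norms converge and the convergence is strong.

If $s_n\to s$, the costs converge uniformly on bounded sets, so solutions for $s_n$ form a minimizing sequence for $s$. Hence the set of $s$ having a solution with $\Lambda\le\delta$ is closed, and so is the set of $s$ having one with $\Lambda\ge\delta$. These two sets are nonempty and cover $[0,s_*]$, so they intersect. At a common point the two solutions differ, because $\Lambda=\delta$ is excluded. ∎

## 3. Convexity under the sign condition

Under (S) the problem is convex. For a nonconstant actuator it is strictly convex even without the quadratic control cost.

**Theorem 3.1.** *Assume (S). Then $F$ is convex, and (P) has exactly one solution for every $m\in L^\infty(\Omega)$ and all horizons, weights and bounds. If $y_0\ne0$ and $m$ is nonconstant, then $F$ is strictly convex, and uniqueness also holds for $\alpha=0$ with finite bounds.*

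*Proof.* Assume $y_0\ge0\ge y_T$. For $u=(u_1+u_2)/2$, formula (2.2) gives

$$
0\le y_u(t)\le\tfrac12\big(y_{u_1}(t)+y_{u_2}(t)\big). \tag{3.1}
$$

Both tracking terms are convex and strictly increasing functions of a nonnegative state. Hence $F$ is convex and $J$ is strictly convex.

Now let $y_0\ne0$, let $m$ be nonconstant, and suppose $2F(u)=F(u_1)+F(u_2)$. Then the second inequality in (3.1) is an equality at $t=T$ or at almost every $t$. Fix such a $t$ and put $v=u_1-u_2$. By strict convexity of the exponential, $I_t(v)=0$ almost surely on the event $\{y_0(X_0)>0\}$.

Let $0<\varepsilon<t$. By the Markov property, the conditional variance of $I_t(v)-I_\varepsilon(v)$ given $X_\varepsilon$ vanishes on this event. The event has positive conditional probability given $X_\varepsilon$, so that variance vanishes almost surely. By (2.3), its expectation is

$$
\sum_{j\ge2}\hat m_j^2\int_\varepsilon^t\!\!\int_\varepsilon^t v(r)v(r')\big(e^{-\omega_j|r-r'|}-e^{-\omega_j(r+r'-2\varepsilon)}\big)dr\,dr'
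=\sum_{j\ge2}2\omega_j\hat m_j^2\int_\varepsilon^t\Big(\int_\tau^tv(r)e^{-\omega_j(r-\tau)}dr\Big)^2d\tau.
$$

Some $\hat m_j$ is nonzero, so $v=0$ on $(\varepsilon,t)$. Letting $\varepsilon\to0$ and $t\to T$ gives $u_1=u_2$. ∎

Scenario C of El Mezegueldy and Dardour (2026) has $y_0=\sin\pi x$ and zero target. After a rescaling of time, Theorem 3.1 applies to it.

## 4. Necessity of the sign condition

The zero control is the only solution when $y_0=0$ or $J(0)=0$. We show that these cases and (S) exhaust the data for which uniqueness holds for every actuator.

**Theorem 4.1.** *Consider (P) without bounds, with any fixed $T$, $\gamma_1$, $\gamma_2$, $\alpha>0$ and $\beta\ge0$. Assume $y_0\ne0$ and $J(0)>0$. The following are equivalent.*

1. *Condition (S) holds.*
2. *(P) has a unique solution for every $m\in L^\infty(\Omega)$.*
3. *(P) has a unique solution for every smooth $m$.*

The proof compares optimal trajectories with trajectories that are amplified twice free of charge. Let $0<t_1<t_2<T$, and let $w\in L^\infty(0,T)$ vanish on $[t_1-\tau,t_2+\tau]\subset(0,T)$ for some $\tau>0$. Let $\Psi_1,\Psi_2\in L^\infty(\Omega)$ be nonnegative. The *amplified trajectory* solves (1.1) with control $w$, except for the jumps

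$$
y(t_i+)=(1+\Psi_i)\,y(t_i-),\qquad i=1,2.
$$

Its cost is $G(w)$ plus the tracking terms evaluated along it.

**Lemma 4.2.** *Assume statement 3 of Theorem 4.1, and let $m_0$ be a smooth actuator with cost $J_0$. Then no amplified trajectory for $m_0$ costs less than $\min J_0$.*

*Proof.* Let $\bar u$ minimize $J_0$, and suppose an amplified trajectory has cost $\hat J<\min J_0$. Fix $\rho>0$ with $\hat J+\alpha\rho^2<\min J_0$. We construct a smooth $m_1$ and apply Lemma 2.1 to the costs $J_s$ of the actuators $m_0+sm_1$, $0\le s\le1$.

*Step 1: the actuator.* Choose a smooth $1$-periodic function $\mu$ of mean zero such that the largest periodic eigenvalues $\lambda_\pm$ of $\partial_\xi^2\pm\mu$ satisfy $\lambda_+>\lambda_-\ge0$. A large multiple of any mean-zero $\mu_0$ with $\max\mu_0>-\min\mu_0$ will do. Let $\nu$ be a periodic primitive of $\mu$.

For $|r|\le1$ let $Y_r$ be the periodic solution of $\partial_tY=\partial_\xi^2Y+r\mu Y$ with $Y(0)=1$. For $\ell>0$ put

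$$
M(r)=\int_0^1Y_r(\ell,\xi)\,d\xi,\qquad\theta=\frac1{M(1)}.
$$

By the spectral theorem and the positivity of the principal eigenfunction,

$$
\theta\le Ce^{-\lambda_+\ell},\qquad \theta M(-1)\to0\quad\text{as }\ell\to\infty. \tag{4.1}
$$

Take $\ell$ so large that $\theta(\Psi_1+\Psi_2)\le\frac12$. Choose $e_n\in C_c^\infty(\Omega;[-1,1])$ such that the indicator functions of $\{e_n=1\}$, $\{e_n=-1\}$ and $\{0<|e_n|<1\}$ converge weakly* to $\theta\Psi_1$, $\theta\Psi_2$ and $0$. To obtain them, select two disjoint slabs of the right volumes in each cube of a fine grid, and smooth the edges. Define

$$
g(x)=\rho^{-1}\sqrt\ell\;e_n(x)\,\nu(Nx_1),\qquad m_1=\partial_{x_1}g,\qquad D=\{e_n\ne0\}.
$$

Below, $o(1)$ refers to the limits $N\to\infty$, then $n\to\infty$, then $\ell\to\infty$. Constants $C$ do not depend on these three parameters.

For large $n$ we have $|D|\le C\theta$. The Hölder and Sobolev inequalities give $\|gf\|\le C\sqrt\ell\,\theta^q\|\nabla f\|$ on $H_0^1(\Omega)$, for some $q>0$. Integrating by parts,

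$$
|\langle m_1f,f'\rangle|\le\|gf\|\|\nabla f'\|+\|gf'\|\|\nabla f\|\le o(1)\,\|\nabla f\|\|\nabla f'\|. \tag{4.2}
$$

*Step 2: controls near $\bar u$ do not feel $m_1$.* Fix $\delta>0$ with $6\|\nu\|_\infty^2\delta^2<\lambda_+\rho^2$. Let $u=\bar u+v$ with $\|v\|_{L^2}\le\delta$. Let $y$ and $y+\zeta$ be its states for $m_0$ and for $m_0+sm_1$.

The states $y$ form a compact subset of $C([0,T];H)$, and by the energy identity also of $L^2(0,T;H_0^1)$. Since $1_D$ converges weakly* to $\theta(\Psi_1+\Psi_2)$, for large $n$ and all such $v$,

$$
\sup_t\|gy\|^2+\int_0^T\|g\nabla y\|^2dt\le C\ell\theta. \tag{4.3}
$$

The difference satisfies

$$
\tfrac12\tfrac{d}{dt}\|\zeta\|^2+\|\nabla\zeta\|^2=u\langle m_0\zeta,\zeta\rangle+s\bar u\langle m_1\zeta,\zeta\rangle+sv\langle m_1\zeta,\zeta\rangle+su\langle m_1y,\zeta\rangle.
$$

As $\bar u$ is bounded, (4.2) bounds the second term on the right by $\frac13\|\nabla\zeta\|^2$. After an integration by parts, the last two terms are at most

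$$
\tfrac13\|\nabla\zeta\|^2+3\|g\|_\infty^2v^2\|\zeta\|^2
\quad\text{and}\quad
\tfrac13\|\nabla\zeta\|^2+u^2\|gy\|^2+\|g\nabla y\|^2+u^2\|\zeta\|^2.
$$

Gronwall's lemma, (4.3) and (4.1) give

$$
\sup_t\|\zeta\|^2\le C\ell\theta\exp\big(6\|\nu\|_\infty^2\delta^2\ell/\rho^2\big)=o(1).
$$

Thus $J_s=J_0+o(1)$, uniformly for $s\in[0,1]$ and $\|u-\bar u\|_{L^2}\le\delta$.

*Step 3: two pulses produce the jumps.* Let

$$
u_*=w+\rho N\ell^{-1/2}\big(1_{(t_1,\,t_1+\ell/N^2)}-1_{(t_2,\,t_2+\ell/N^2)}\big).
$$

Then $G(u_*)=G(w)+\alpha\rho^2+o(1)$. Fix $\ell$ and $n$ for the moment. During the pulses,

$$
u_*(m_0+m_1)=\pm N^2e_n(x)\mu(Nx_1)+O(N),
$$

so their solution operators are bounded uniformly in $N$. For $f\in C_c^\infty(\Omega)$, the function

$$
f(x)\,Y_{\pm e_n(x)}\big(N^2(t-t_i),Nx_1\big)
$$

solves the equation up to an error $O(N)$, on a time interval of length $O(N^{-2})$. As $N\to\infty$, the solution operator of the $i$th pulse therefore converges in the weak operator topology to multiplication by $M(\pm e_n)$. As $n\to\infty$, this multiplier converges weakly* to

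$$
1+\theta\Psi_i\,(M(1)-1)+\theta\Psi_{3-i}\,(M(-1)-1).
$$

By (4.1), this tends uniformly to $1+\Psi_i$ as $\ell\to\infty$.

Each pulse is preceded and followed by free heat flow. The operators $S(r)$, $r>0$, are compact, and so is the map $f\mapsto S(\cdot)f$ from $H$ into $L^2(0,T;H)$. Consider the linear map sending $y(t_1-\tau)$ to the pair formed by $y(t_2+\tau)$ and the trajectory in $L^2(t_1-\tau,t_2+\tau;H)$. By compactness, it differs by $o(1)$ in operator norm from the same map for the amplified dynamics.

Outside this interval, $u_*=w$ is bounded. There (4.2) and the energy identity show that adding $m_1$ changes the solution operators by $o(1)$ in norm. Altogether,

$$
J_1(u_*)=\hat J+\alpha\rho^2+o(1).
$$

*Step 4: conclusion.* Put $\Lambda(u)=\|u-\bar u\|_{L^2}$. Since $\bar u$ is the only minimizer of $J_0$, Lemma 2.1 gives $\inf_{\Lambda=\delta}J_0>J_0(\bar u)$. Choose $\ell$, then $n$, then $N$ large. By Step 2, no $J_s$ has a minimizer with $\Lambda=\delta$. By Steps 2 and 3, every minimizer of $J_1$ has $\Lambda>\delta$. Lemma 2.1 gives a smooth actuator with two optimal controls, a contradiction. ∎

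It remains to find a profitable amplification whenever (S) fails.

*Proof of Theorem 4.1.* By Theorem 3.1, only the implication from 3 to 1 needs proof. Assume 3.

*Step 1: state and adjoint have the same sign.* We claim that for every smooth actuator the optimal state and its adjoint satisfy

$$
\bar y(t)\,\bar p(t)\ge0\quad\text{a.e. in }\Omega,\qquad 0<t<T. \tag{4.4}
$$

Otherwise, for some $t_1$, the set $E=\{\bar y(t_1)\bar p(t_1)<0\}$ has positive measure. Multiplying the state at time $t_1$ by $1+k1_E$ changes the cost by

$$
k\int_E\bar y(t_1)\bar p(t_1)\,dx+O(k^2),
$$

which is negative for small $k>0$. The gain persists if we switch off the control on a small neighbourhood of $t_1$. With $t_2$ in that neighbourhood and $\Psi_2=0$, this contradicts Lemma 4.2.

*Step 2: a sign change gives a common simple zero.* Suppose $y_0$ changes sign. Take the actuator $0$, with state $y=S(t)y_0$ and adjoint $p$. Both are smooth in $(0,T)\times\Omega$, and $y(t_0)$ changes sign for some small $t_0>0$.

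Choose $x_+$ with $y(t_0,x_+)>0$ that is closer to the zero set of $y(t_0)$ than to $\partial\Omega$. Choose a small $\tau$ such that $y(t,x_+)>0$ for $|t-t_0|\le\tau$. Increase $r$ until the closure of the ellipsoid

$$
\mathcal E=\{(t,x)\colon (t-t_0)^2/\tau^2+|x-x_+|^2/r^2<1\}
$$

first meets $\{y=0\}$, at a point $(t_1,x_*)$. Then $\overline{\mathcal E}\subset(0,T)\times\Omega$ and $x_*\ne x_+$. Put $e=(x_+-x_*)/|x_+-x_*|$.

The parabolic Hopf lemma (Protter and Weinberger, 1967, Chapter 3) says that a positive supersolution in $\mathcal E$ that vanishes at a boundary point with nonzero spatial normal has a positive inward derivative there. Hence $\nabla y(t_1,x_*)$ is a positive multiple of $e$. So $y$ takes both signs near this point, and (4.4) gives $p(t_1,x_*)=0$.

In $\mathcal E$ we have $p\ge0$ and $-\partial_tp-\Delta p=\gamma_2y\ge0$. If $p$ vanished somewhere in $\mathcal E$, the strong maximum principle would make it vanish on an open set. This would force $\gamma_2=0$. Spatial analyticity of $p(t)=\gamma_1S(T-t)(y(T)-y_T)$ would then give $y(T)=y_T$, contrary to $J(0)>0$. Thus $p>0$ in $\mathcal E$. By the Hopf lemma with time reversed, $\nabla p(t_1,x_*)$ is also a positive multiple of $e$.

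*Step 3: such a zero is impossible.* Let $B_\pm$ be the balls of radius $\varepsilon$ centred at $x_*\pm2\varepsilon e$, and let $t_2=t_1+\varepsilon^2$. For small $\varepsilon$, the functions $\pm y$ and $\pm p$ lie between $c\varepsilon$ and $C\varepsilon$ on $[t_1,t_2]\times B_\pm$, with $c>0$.

Take $w=0$, $\Psi_1=k_11_{B_+}$ and $\Psi_2=k_21_{B_-}$, and let $\zeta_1,\zeta_2$ be the two jumps of the amplified trajectory. The heat kernel at time $\varepsilon^2$ is at least $c\varepsilon^{-d}$ on $B_+\times B_-$, so $S(\varepsilon^2)\zeta_1\ge ck_1\varepsilon$ on $B_-$. Fix $k_1$ so large that the amplified state is at least $\varepsilon$ on $B_-$ just before $t_2$. Then $\zeta_2\ge k_2\varepsilon$ on $B_-$, where $p$ is negative. The linear part of the change in cost is

$$
\langle\zeta_1,p(t_1)\rangle+\langle\zeta_2,p(t_2)\rangle\le(Ck_1-ck_2)\,\varepsilon^{d+2}.
$$

Fix $k_2$ so that the bracket is negative. The functions $\varepsilon^{-1-d/2}\zeta_i$ are bounded in $H$ and have shrinking supports, so they tend weakly to zero. By compactness of the heat flow, the quadratic part of the change is $o(\varepsilon^{d+2})$. For small $\varepsilon$ the cost decreases, contradicting Lemma 4.2. Hence $y_0$ has one sign, and we may assume $y_0\ge0$.

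*Step 4: the sign of the target.* Suppose that $y_T>0$ on a set of positive measure, so that $\gamma_1>0$. For every smooth actuator, (2.2) gives $\bar y(t)>0$ for $t>0$. By (4.4),

$$
\bar p\ge0,\qquad \bar y(T)\ge y_T. \tag{4.5}
$$

Let $\chi$ be smooth with $0\le\chi\le1$, and equal to $1$ on an open set $O\subset\Omega$ that meets $\{y_T>0\}$ in positive measure. Use the actuator $L\chi$ and let $L\to\infty$. By (2.1), $k:=-L\bar u\ge0$ and $0\le\sigma\le\beta+\alpha|\bar u|$. Since $G(\bar u)\le J(0)$,

$$
\int_0^T\langle\chi\bar y,\bar p\rangle\,dt\le C/L. \tag{4.6}
$$

Let $f$ be the indicator function of $O\cap\{y_T>0\}$. In (2.2), separate the paths that stay in $O$ during $[T-\tau,T]$ from the others. This gives

$$
0<\langle y_T,f\rangle\le\langle\bar y(T),f\rangle\le\exp\Big(-\int_{T-\tau}^Tk\,dt\Big)\langle S(T)y_0,f\rangle+R(\tau).
$$

Here $R(\tau)$ is independent of $L$ and tends to zero with $\tau$, by continuity of the paths. So for some fixed $\tau>0$, the integral $\int_{T-\tau}^Tk\,dt$ is bounded in $L$.

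On $[T-\tau,T]$ the controlled flow of nonnegative functions therefore dominates a fixed multiple of the heat flow:

$$
\bar y(t)\ge c\,S(t-T+\tau)\bar y(T-\tau),\qquad
\bar p(t)\ge c\,S(T-t)\bar p(T)+c\gamma_2\int_t^TS(r-t)\bar y(r)\,dr.
$$

Since $0\le\bar y(t)\le S(t)y_0$, along a subsequence $\bar y(T-\tau)\rightharpoonup f_1\ge0$ and $\bar p(T)\rightharpoonup f_2\ge0$. We have $f_1\ne0$, because (4.5) gives $S(\tau)f_1\ge y_T$. Insert the two lower bounds into (4.6) and pass to the limit, using compactness of $S(t)$ and Fatou's lemma. Positivity of the heat kernel forces $\gamma_2=0$ and $f_2=0$. Thus $\bar y(T)\rightharpoonup y_T$ along the subsequence.

The choice $\chi\equiv1$ now shows that $y_T=\varrho\,S(T)y_0$ with $0<\varrho\le1$. In particular $y_T>0$ throughout $\Omega$, so $O$ may be any ball. For every such $\chi$, formula (2.2) with $f=\phi$ gives

$$
\varrho\;\mathbb E\Big[\frac{y_0}\phi(X_0)\Big]\ge\mathbb E\Big[\frac{y_0}\phi(X_0)\,;\ X_t\notin\operatorname{supp}\chi\ \text{ for all }t\le T\Big].
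$$

Let the support of $\chi$ leave every compact subset of $\Omega$. Each path has compact range in $\Omega$, so we obtain $\varrho=1$. Together with $\gamma_2=0$ this means $J(0)=0$, a contradiction. Hence $y_T\le0$. ∎

In particular, when the state and the target are nontrivial nonnegative densities and $J(0)>0$, some smooth actuator always has two optimal controls.

## 5. Uniqueness and the role of the commutator

We now fix the actuator and vary the initial state. On a long horizon the final state is dominated by its ground state component. A control can damp this component slowly or cancel it exactly, and we show that optimal controls cannot pass continuously from the first strategy to the second.

Up to Corollary 5.5 we take $\gamma_2=0$ and $y_T=0$. We begin with a system $y'=Ay+uBy$ on a real Hilbert space, where $A$ and $B$ are self-adjoint and $B$ is bounded. Assume that the top of the spectrum of $A$ is a simple isolated eigenvalue with unit eigenvector $\phi$, and put $\kappa=\langle B\phi,\phi\rangle$.

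A *profile* is a vector $y_0=\phi+h$ with $h\perp\phi$. It is *cancellable* if some admissible control achieves $\langle y(T_0),\phi\rangle=0$ at some time $T_0$. We say that *uniqueness fails along* $y_0$ if, for every sufficiently large $T$, some initial state $sy_0$ with $s>0$ has two optimal controls.

**Theorem 5.1.** *Assume $\kappa>0$ and $a<0$.*

1. *For every cancellable profile there is $\varepsilon>0$ such that uniqueness fails along it whenever $0\le\beta\le\varepsilon\alpha$.*
2. *For all $\alpha>0$ and $\beta\ge0$ there is $\varepsilon>0$ such that uniqueness fails along every cancellable profile with $\|h\|\le\varepsilon$.*

*Proof.* Changing $\gamma_1$ or adding a constant to $A$ only rescales $s$. So assume $\gamma_1=1$, $A\phi=0$, and $A\le-\omega<0$ on $\phi^\perp$. Write $y_u$ for the state starting from the profile $y_0$. All limits below are as $T\to\infty$.

*Step 1: the optimal cost is bounded.* Extend a cancelling control by zero. Its state satisfies $\|y(T)\|=O(e^{-\omega T})$. Hence the optimal cost is bounded uniformly for large $T$ and $0\le s\le s_*:=e^{\omega T}$.

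Write an optimal control as $u=c+v$, where $c$ is its mean on $(0,T)$. The bound on $G(u)$ gives $c=O(T^{-1/2})$. Put $\Lambda(u)=\|v\|_{L^2}$.

By analytic perturbation theory, for small $c$ the operator $A+cB$ has a simple top eigenvalue $\lambda(c)$ and a spectral gap at least $\omega/2$. The function $\lambda$ is smooth with $\lambda'(0)=\kappa$, and the unit eigenvector $\phi_c$ tends to $\phi$ as $c\to0$.

*Step 2: controls close to their mean gain little.* Suppose $\Lambda(u)\le\delta\le1$. In this step, $C$ depends only on $A$ and $B$. Put $\kappa_c=\langle B\phi_c,\phi_c\rangle$ and

$$
z(t)=\exp\Big(-\lambda(c)t-\kappa_c\int_0^tv\Big)y_u(t)=\xi(t)\phi_c+w(t),\qquad w\perp\phi_c.
$$

Then $z'=\tilde Az+v\tilde Bz$, with $\tilde A=A+cB-\lambda(c)$ and $\tilde B=B-\kappa_c$. Since $\langle\tilde B\phi_c,\phi_c\rangle=0$, both $\frac12\frac d{dt}\|z\|^2$ and $\frac12\frac d{dt}\|w\|^2$ are at most

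$$
-\tfrac\omega2\|w\|^2+C|v|\|z\|\|w\|\le-\tfrac\omega4\|w\|^2+Cv^2\|z\|^2.
$$

It follows that $\|z(t)\|\le C\|y_0\|$ and

$$
\sup_t\|w\|^2+\int_0^T\|w\|^2dt\le Cr^2,\qquad r:=\|w(0)\|+\delta\|y_0\|.
$$

Moreover $\xi'=v\langle\tilde B\phi_c,w\rangle$, and the symmetry of $B$ gives

$$
\tfrac12\tfrac d{dt}\big(\xi^2-\|w\|^2\big)=-\langle\tilde Aw,w\rangle-v\langle\tilde Bw,w\rangle\ge-C|v|\|w\|^2.
$$

Integrating these two relations,

$$
|\xi(T)-\xi(0)|\le C\delta r,\qquad \xi(T)^2\ge\xi(0)^2-\|w(0)\|^2-C\delta r^2. \tag{5.1}
$$

Here $\xi(0)\to1$ and $\|w(0)\|\to\|h\|$. Also $y_u(T)=e^{T\lambda(c)}z(T)$, because $v$ has mean zero.

We can therefore fix $\delta,\eta>0$ such that, for large $T$,

$$
\|y_u(T)\|\ge e^{T\lambda(c)-\eta}\ \text{ if }\Lambda(u)\le\delta,\qquad\text{and}\qquad\frac{2\beta\eta}\kappa<\frac{\alpha\delta^2}2. \tag{5.2}
$$

In case 1, use the first estimate in (5.1) with $\eta=1$ and $\delta$ small in terms of $\|y_0\|$, and then take $\varepsilon<\kappa\delta^2/4$. In case 2, take $\varepsilon=\delta^2$. The second estimate then allows $\eta=C\delta^3$, and (5.2) holds once $\delta$ is small.

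*Step 3: the barrier.* Suppose an optimal control has $\Lambda(u)=\delta$. The constant control $c'=c-2\eta/(\kappa T)$ is admissible for large $T$, and

$$
\|y_{c'}(T)\|=e^{T\lambda(c')}(1+o(1))=e^{T\lambda(c)-2\eta+o(1)}<\|y_u(T)\|.
$$

Since $\|u\|_{L^1}\ge T|c|$ and $\|u\|_{L^2}^2=Tc^2+\delta^2$, we also have

$$
G(c')\le G(c)+\frac{2\beta\eta}\kappa+o(1)<G(c)+\frac{\alpha\delta^2}2\le G(u).
$$

This contradicts optimality.

For $s=0$ the solution is zero. For $s=s_*$, a solution with $\Lambda\le\delta$ would satisfy $s_*\|y_u(T)\|\ge\exp(\omega T-O(\sqrt T))$, contrary to Step 1. Lemma 2.1 completes the proof. ∎

For nonnegative control operators this characterizes commutation, under arbitrarily narrow bounds.

**Corollary 5.2.** *Let $A$ be self-adjoint and bounded above, with compact resolvent and simple eigenvalues. Let $B\ge0$ be bounded and self-adjoint, and fix $a<0\le b$. If $A$ and $B$ commute, the solution is unique for all $y_0$, $T$, $\alpha>0$ and $\beta\ge0$. Otherwise there is $\varepsilon>0$ such that, whenever $0\le\beta\le\varepsilon\alpha$ and $T$ is large enough, some initial state has two optimal controls.*

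*Proof.* In the commuting case $y_u(T)=e^{UB}e^{TA}y_0$ with $U=\int_0^Tu$. By the spectral theorem, $\|y_u(T)\|^2$ is convex in $U$.

Otherwise, order the eigenvalues of $A$ decreasingly, and let $\phi$ be the first eigenvector that is not an eigenvector of $B$. Restrict the system to the orthogonal complement of the preceding ones. We have $\kappa>0$, since $\kappa=0$ and $B\ge0$ would give $B\phi=0$.

For $c\in(a,0)$, the vector $e^{A+cB}\phi$ is not a multiple of $\phi$, because $\phi$ is not an eigenvector of $A+cB$. Hence some profile is orthogonal to it. The constant control $c$ cancels that profile at time $1$, and Theorem 5.1(1) applies. ∎

We return to (1.1) without bounds. Here cancellable profiles come arbitrarily close to the ground state, which will remove the restriction on $\beta$.

Let $\mathcal K$ be the closure in $H$ of the positive multiples of the states reachable from $\phi$ by piecewise constant controls. Its elements are nonnegative. It is invariant under $S(t)$ and, by taking limits of short pulses, under multiplication by $e^{cm}$ for every real $c$. Moreover,

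$$
\text{a profile }y_0\text{ is cancellable if }\langle y_0,f\rangle<0\text{ for some }f\in\mathcal K. \tag{5.3}
$$

Indeed, we may take $f$ reachable. By self-adjointness, the time-reversed control steers $y_0$ to a state with negative $\phi$-component. Multiplying that control by a suitable factor in $(0,1)$ makes this component zero.

**Lemma 5.3.** *If $m\in W^{1,\infty}(\Omega)$ is nonconstant, there are cancellable profiles with $\|h\|$ arbitrarily small.*

*Proof.* It suffices to show that $\|f\|/\langle f,\phi\rangle$ is unbounded on $\mathcal K\setminus\{0\}$. For then we normalize $f=\phi+f^\perp$, take $h=-2f^\perp/\|f^\perp\|^2$, and use (5.3). By the Cauchy–Schwarz inequality, it is enough to find $f\in\mathcal K\setminus\{0\}$ such that half of the mass of $f\phi$ lies on a set of arbitrarily small measure.

Let $D_+$ and $D_-$ be the sets where $m$ equals its supremum and its infimum. If one of them is null, take $f=e^{cm}\phi$ with $c\to\pm\infty$. Otherwise the same limits show that $\mathcal K$ is invariant under multiplication by $1_{D_\pm}$. So it contains $f_t=1_{D_-}S(t)(1_{D_+}\phi)$.

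Let $\mathsf d(x)$ be the essential infimum over $x'\in D_+$ of the path distance from $x$ to $x'$ in $\Omega$. The integrated Varadhan formula (Hino and Ramírez, 2003), applied to the process $X$, states that for every set $E$ of positive measure

$$
\lim_{t\to0}4t\log\langle1_E\phi,S(t)(1_{D_+}\phi)\rangle=-\operatorname*{ess\,inf}_E\mathsf d^2.
$$

Put $\mathsf d_0=\operatorname{ess\,inf}_{D_-}\mathsf d$, which is positive because $\nabla m$ is bounded. For each $\varepsilon>0$, the normalized mass of $f_t\phi$ concentrates on $\{\mathsf d_0\le\mathsf d<\mathsf d_0+\varepsilon\}$ as $t\to0$. Since $|\nabla\mathsf d|=1$ almost everywhere on $\{\mathsf d>0\}$, the level set $\{\mathsf d=\mathsf d_0\}$ is null. So the measure of these sets tends to zero with $\varepsilon$. ∎

We can now prove the second main result. It needs no sign condition on $m$ and no relation between the weights.

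**Theorem 5.4.** *Consider (1.1) without bounds, with $\gamma_2=0$, $y_T=0$ and $m\in W^{1,\infty}(\Omega)$. Fix any $\alpha>0$ and $\beta\ge0$. Then (P) has a unique solution for all $y_0$ and $T$ if and only if $m$ is constant. If $m$ is nonconstant, uniqueness fails along profiles arbitrarily close to $\phi$ in $L^2(\Omega)$.*

*Proof.* For constant $m$, the function $F$ is a nonnegative multiple of $\exp(2m\int_0^Tu)$ and is convex. Let $m$ be nonconstant. If $\kappa=\hat m_1\ne0$, change the signs of $m$ and $u$ if necessary, and combine Lemma 5.3 with Theorem 5.1(2).

Suppose $\kappa=0$. Slow damping is then unavailable, and we need a different barrier. As before, normalize $\gamma_1=1$ and $A=\Delta+\lambda_1$. Extend $u$ by zero for $t>T$, and put

$$
V(t)=\int_0^te^{-(t-r)}u(r)\,dr,\qquad\Lambda(u)=\|V\|_{L^2(0,\infty)}.
$$

The constants below do not depend on $T$.

*Step 1: an upper bound.* We use a transformation of Goh type; compare Aronna, Bonnans and Kröner (2018). For any solution $y$ put $z=e^{-Vm}y$. Since $V'=u-V$,

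$$
\tfrac12\tfrac d{dt}\|z\|^2=-\|\nabla z\|^2+\lambda_1\|z\|^2+V\langle mz,z\rangle+V^2\|z\nabla m\|^2.
$$

Let $z^\perp$ be the part of $z$ orthogonal to $\phi$. The first two terms on the right add up to at most $-\omega_2\|z^\perp\|^2$. Since $\kappa=0$, we have $|\langle mz,z\rangle|\le C\|z\|\|z^\perp\|$. So the right side is at most $CV^2\|z\|^2$. For $t\ge T$, the component $\langle y(t),\phi\rangle$ is constant and $V(t)$ decays to zero. Gronwall's lemma gives

$$
|\langle y(T),\phi\rangle|\le e^{C\Lambda(u)^2}\|y(0)\|. \tag{5.4}
$$

*Step 2: a lower bound.* For $y(0)=\phi$, formula (2.2) gives $\langle y(T),\phi\rangle=\mathbb Ee^{I}$, where $I=I_T(u)$ has mean zero. Thus $\mathbb Ee^I\ge1$. Applying (5.4) to $\pm u/\Lambda(u)$ gives $\mathbb E|I|^3\le C\Lambda(u)^3$. By (2.3) and Plancherel's theorem,

$$
\mathbb EI^2=\sum_{j\ge2}\hat m_j^2\iint u(t)u(r)e^{-\omega_j|t-r|}\,dt\,dr\ge c\,\Lambda(u)^2.
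$$

Here we used one index with $\hat m_j\ne0$ and the inequality $2\omega_j/(\omega_j^2+\xi^2)\ge c/(1+\xi^2)$. Since $e^x\ge1+x+x^2/2+x^3/6$, we can fix $\delta,\eta\in(0,\frac12)$ such that $\mathbb Ee^I\ge1+2\eta$ whenever $\Lambda(u)=\delta$.

*Step 3: the barrier.* Take any cancellable profile with $e^{C\delta^2}\|h\|\le\eta$. By linearity and (5.4), its state satisfies

$$
\|y_u(T)\|\ge\tfrac12\ \text{ if }\Lambda(u)\le\delta,\qquad\|y_u(T)\|\ge1+\eta\ \text{ if }\Lambda(u)=\delta.
$$

The norm of the uncontrolled final state tends to $1$. So for large $T$ the zero control beats every control with $\Lambda=\delta$, at every amplitude $s$.

At $s_*=e^{\omega_2T}$, the cancelling control has bounded cost, whereas every control with $\Lambda\le\delta$ costs at least $s_*^2/8$. Lemma 2.1 applies. ∎

The actuators in Theorem 4.1 oscillate and depend on the data. If the horizon and the weights may vary, a single elementary actuator can detect the sign of the initial state.

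**Corollary 5.5.** *Let $\Omega=(0,1)$, $m(x)=x$, $\gamma_2=0$ and $y_T=0$, without bounds. Assume $\langle y_0,\phi\rangle\ne0$. Then (P) has a unique solution for all $T>0$, $\alpha>0$ and $\beta\ge0$ if and only if $y_0$ does not change sign.*

*Proof.* Sufficiency is Theorem 3.1. For necessity, normalize $\langle y_0,\phi\rangle=1$. We use a conjugation familiar from small-time bilinear controllability (Duca and Nersesyan, 2025). The set $\mathcal K$ is invariant under

$$
e^{-tc^2}e^{-cx}S(t)e^{cx}=\exp\big(t\partial_x^2+2ct\,\partial_x\big),
$$

taken with Dirichlet conditions. As $t\to0$ with $2ct=r$ fixed, these contractions converge strongly to the shift $f\mapsto f(\cdot+r)$, where $f$ is extended by zero. Composing opposite shifts shows that $1_I\phi\in\mathcal K$ for every interval $I\subset(0,1)$.

If $y_0$ changes sign, then $\langle y_0,1_I\phi\rangle<0$ for some $I$, so $y_0$ is cancellable by (5.3). Since $\kappa=1/2$, Theorem 5.1(1) gives two optimal controls for some $sy_0$. Dividing the cost by $s^2$ gives weights for which $y_0$ itself has two. ∎

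Finally, a purely running cost can be convex for all initial states even though the actuator does not commute with the Laplacian.

**Proposition 5.6.** *Let $\gamma_1=0$ and $b=0$. Let $m$ be smooth with $m\ge m_*>0$, and put $k=2\|\nabla m\|_\infty+\lambda_1^{-1/2}\|\Delta m\|_\infty$. If $5k^2\le\lambda_1m_*^2$, then (P) has a unique solution for all $y_0$, $T$, $\alpha>0$ and $\beta\ge0$.*

*Proof.* Take $\gamma_2=1$ and fix $u\le0$, with state $y$ and adjoint $p$. The flow contracts at rate $\lambda_1$, so $\|p(t)\|\le\|y(t)\|/(2\lambda_1)$. The commutator $K=2\nabla m\cdot\nabla+\Delta m$ is skew-symmetric on $H_0^1$ and satisfies $\|Kf\|\le k\|\nabla f\|$.

For a direction $v$ put $V=\int_0^tv$, and expand $e^{-sVm}y_{u+sv}=y+sz_1+s^2z_2+O(s^3)$. Then $z_1$ and $z_2$ solve the state equation with zero initial value and with sources $VKy$ and $VKz_1+V^2|\nabla m|^2y$. Eliminating $z_2$ by duality,

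$$
F''(u)[v,v]=\int_0^T\Big(2\|Vmy\|^2+4\langle Vmy,z_1\rangle+\|z_1\|^2+2\big\langle p,\,VKz_1+V^2|\nabla m|^2y\big\rangle\Big)dt.
$$

Let $Q=\int_0^TV^2\|y\|^2dt$. The energy identity gives $\int_0^T\|\nabla z_1\|^2dt\le k^2Q$. The first three terms of the integrand add up to at least $\|Vmy\|^2-3\|z_1\|^2$. Hence

$$
F''(u)[v,v]\ge\Big(m_*^2-\frac{3k^2}{\lambda_1}-\frac{k^2}{\lambda_1}-\frac{k^2}{4\lambda_1}\Big)Q\ge0,
$$

and $J$ is strictly convex on the admissible set. ∎

For a nonconstant actuator of this kind and the same bounds, the terminal cost with $\beta=0$ does have initial states with two optimal controls, by the proof of Corollary 5.2.

## 6. Conclusions

Positivity and commutation are two sources of uniqueness for the bilinear heat equation that require no smallness. For unbounded controls, each is necessary in its own setting. Uniqueness for all actuators forces the sign condition on nontrivial data, on every horizon. For a terminal cost with zero target and a Lipschitz actuator, uniqueness for all initial states and horizons forces commutation. Neither statement depends on the weight of the $L^1$ term.

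Three questions are not settled here. Theorem 4.1 assumes a zero running target, and its pulses are not available under prescribed control bounds. Theorem 5.4 uses long horizons, and we do not know whether its conclusion holds on each fixed horizon. For running costs, Proposition 5.6 shows that commutation need not be necessary, and the exact class of actuators with unconditional uniqueness remains to be found.
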